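# Two-dimensional fluid queues with asymptotically optimal assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two fluid buffers with independent finite-state Markovian inputs share an output capacity, and only Buffer 1 is measured. The capacity exceeds the total mean input rate and is less than the peak rate of each input. Mahabhashyam *et al.* (2008) and Latouche *et al.* (2014) analyze such a system under a threshold rule called temporary assistance. We optimize over all rules that depend on the past of Buffer 1. The smallest long-run probability of exceeding the limits $nb_1$ or $nb_2$ is $e^{-n\gamma}$, up to factors polynomial in $n$. Here $\gamma=\min_{k\ge0}(b_1+kb_2)/K_k$, and the numbers $K_k$ solve a scalar recursion in the effective bandwidths. An explicit rule with a moving threshold attains $\gamma$. If $b_1/b_2$ is at least an explicit constant, no rule in which the capacity of Buffer 1 is a nondecreasing function of its level does so.

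For any number of buffers with such inputs, and any set of measured ones, we also determine which tail decay rates a single rule can deliver. In the two-buffer model, it follows that temporary assistance can always be replaced by a rule with a strictly larger decay rate for Buffer 2 and no smaller a rate for Buffer 1, still without measuring Buffer 2.

## 1 Introduction

Markov-modulated fluid queues have served as models of shared processors and communication links since Anick *et al.* [2]. In some applications, the agent who divides the capacity sees only part of the system. A software agent, for instance, may know its own backlog but not that of the other processes on the same machine.

Aggarwal *et al.* [1] study this situation with two ON-OFF streams. They switch the processor according to the workload of the first stream, and tune the switching threshold to minimize a weighted sum of the probabilities that the workloads exceed given limits. Mahabhashyam *et al.* [15] allow the capacity $c$ to be split: Buffer 1 receives $c_1$ below a threshold $x^*$ and all of $c$ above it, and Buffer 2 receives whatever is left. Latouche, Nguyen and Palmowski [12] extend this *temporary assistance* model to $N$ sources per buffer, and obtain the distribution of Buffer 1 and bounds for Buffer 2. The model is an instance of the fluid-fluid processes of Bean and O'Reilly [5], and is the test case for the numerical method in [4].

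In these papers the form of the rule is fixed in advance. We address the design question behind them: how small can the overflow probabilities be made when only Buffer 1 is measured, and is a threshold the right way to do it?

When all buffers are measured, the optimal exponents are well understood, and are attained by rules that favor the largest weighted backlog or delay; see Bertsimas *et al.* [6], Stolyar and Ramanan [18], and Lin and Venkataramanan [14]. Jagannathan and Modiano [11] compare such rules with rules that measure no queue, or all queues infrequently. Gopalan *et al.* [10] treat partial information on the service rates. To our knowledge, the optimal exponent has not been found when one buffer is always measured and another never is.

Assume that the inputs are independent and driven by finite Markov chains, that their total mean rate is less than $c$, and that each peak rate exceeds $c$. Denote their effective bandwidths by $\mathsf{eb}_1$ and $\mathsf{eb}_2$, and define $K_0<K_1<\cdots$ by

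$$\mathsf{eb}_1\Big(\frac1{K_0}\Big)=c,\qquad \mathsf{eb}_1\Big(\frac1{K_k}\Big)+\mathsf{eb}_2\Big(\frac1{K_k-K_{k-1}}\Big)=c\quad\text{for }k\ge1. \tag{1}$$

Our main result, Theorem 1, is that the optimal overflow probability for the limits $nb_1$ and $nb_2$ is $\exp(-n\gamma+O(\log n))$, where

$$\gamma=\min_{k\ge0}\frac{b_1+kb_2}{K_k}. \tag{2}$$

The optimum is over all rules, randomized or not, that use the whole past of the first input. We do not determine the exact polynomial factor.

Every integer $k$ is the minimizer in (2) for some range of $b_1/b_2$, so that the limit of Buffer 2 may be counted any number of times. The reason is that the controller must protect Buffer 2 against a burst on each of $k$ consecutive intervals, and never learns whether one took place. Capacity is diverted from Buffer 1 each time, even if all these bursts fail to occur.

The rest of the paper has the following plan. Section 2 sets out the model. We prove a lower bound for all rules in Section 3, and construct a matching rule in Section 4. In Section 5 we show that fixed increasing thresholds, however many and however tuned, lose an exponential factor when $b_1/b_2\ge K_0/(K_1-K_0)$. In Section 6 we characterize the tail decay rates available to a single rule, for any number of buffers. Section 7 gives a numerical illustration.

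## 2 Reference model

Let $\varphi_1$ and $\varphi_2$ be independent irreducible Markov chains on finite state spaces, with generators $T_1$ and $T_2$ and arbitrary initial distributions. Buffer $j$ receives fluid at rate $r_j(i)\ge0$ in phase $i$, and $r_j$ is not constant. We write $A_j(s,t)=\int_s^t r_j(\varphi_j(w))\,dw$, and denote by $\mu_j$ the stationary mean rate. We assume that

$$\mu_1+\mu_2<c<\max_i r_j(i)\qquad\text{for }j=1,2. \tag{3}$$

Both inequalities are also assumed in [12], where $r_j(i)=iR_j$ for $0\le i\le N$.

A *rule* is a pair of continuous nondecreasing processes $U_1,U_2$. The increment $U_j(s,t)$ is the capacity offered to Buffer $j$ during $[s,t]$, and we require $U_1(s,t)+U_2(s,t)\le c(t-s)$. The buffers are infinite and initially empty, so their levels are

$$X_j(t)=\max_{0\le s\le t}\{A_j(s,t)-U_j(s,t)\}. \tag{4}$$

We also write $X=X_1$ and $Y=X_2$. Let $\mathcal F_t$ be generated by $\varphi_1$ up to time $t$ and by a random element independent of the inputs. A rule is *one-sided* if it is adapted to $\{\mathcal F_t\}$.

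We fix $b_1,b_2>0$, and define the cost of a rule at scale $n$ to be

$$\mathcal L_n=\bar P(X>nb_1)+\bar P(Y>nb_2),\qquad \bar P(X_j>x)=\limsup_{t\to\infty}\frac1t\int_0^tP(X_j(s)>x)\,ds .$$

Positive weights on the two terms would only affect constants. The rule may depend on $n$. Throughout, $C$ is a positive constant that may change from line to line, and does not depend on time, on $n$ or on the rule.

Denote by $\Lambda_j(v)$ the maximal real eigenvalue of $T_j+v\,\mathrm{diag}(r_j)$. This function is analytic, with $\Lambda_j(0)=0$, $\Lambda_j'(0)=\mu_j$ and $\Lambda_j''>0$. The *effective bandwidth* $\mathsf{eb}_j(v)=\Lambda_j(v)/v$ increases strictly from $\mu_j$ to $\max_ir_j(i)$ on $(0,\infty)$; see [3, 8]. We write $I_j(a)=\sup_v\{va-\Lambda_j(v)\}$, so that $I_j(a)=va-\Lambda_j(v)$ and $I_j'(a)=v$ when $a=\Lambda_j'(v)$.

The next two lemmas concern a single input, and we omit its index. The first collects standard estimates.

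**Lemma 1.** *The following hold for every initial phase.*

*(a) $C^{-1}e^{t\Lambda(v)}\le E\,e^{vA(0,t)}\le Ce^{t\Lambda(v)}$, uniformly for $t\ge0$ and for $v$ in a bounded set.*

*(b) If $a=\Lambda'(v)$ with $v>0$, then $P(A(0,t)>at)\ge C^{-1}t^{-1/2}e^{-tI(a)}$ for large $t$.*

*(c) For such $a$ and any $\delta>0$, $P(\max_{w\le t}|A(0,w)-aw|\le\delta t)\ge e^{-tI(a)-o(t)}$.*

*Proof.* Let $h$ be the positive right eigenvector for $\Lambda(v)$, chosen continuous in $v$. The process $e^{vA(0,t)-t\Lambda(v)}h(\varphi(t))/h(\varphi(0))$ is a martingale with mean one, which gives (a). It is the density of a measure $Q$ under which $\varphi$ is an irreducible chain with mean input rate $a$ [3, 17].

By the Berry–Esseen theorem for finite Markov processes [9, 13], the distribution function of $(A(0,t)-at)/\sqrt{t\Lambda''(v)}$ under $Q$ is uniformly within $Ct^{-1/2}$ of the standard normal one. Hence $Q(0<A(0,t)-at\le L)\ge t^{-1/2}$ for a large constant $L$ and all large $t$. On this event the density is at most $Ce^{tI(a)}$, which gives (b).

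For $0<\delta'\le\delta$, the event in (c) with $\delta'$ in place of $\delta$ has $Q$-probability tending to one, by the strong law of large numbers. On it the density is at most $Ce^{tI(a)+v\delta't}$. Since $\delta'$ is arbitrary, (c) follows. ∎

**Lemma 2.** *Let $v_1,\dots,v_q>0$, and define*

$$Z(t)=\max_{0\le s_1\le\dots\le s_q\le s_{q+1}=t}\ \sum_{i=1}^q\{v_iA(s_i,s_{i+1})-(s_{i+1}-s_i)\Lambda(v_i)\}.$$

*Then $E\,e^{\lambda Z(t)}\le C(1-\lambda)^{-q}$ for all $t\ge0$ and $1/2\le\lambda<1$.*

*Proof.* By strict convexity, $\Lambda(\lambda v_i)-\lambda\Lambda(v_i)\le-\kappa(1-\lambda)$, with $\kappa=\min_i\{\Lambda(v_i)-2\Lambda(v_i/2)\}>0$. The input rate is bounded, so rounding each $t-s_i$ down to an integer changes the sum by at most a constant. We bound the maximum of the resulting exponentials by their sum, and apply the Markov property and Lemma 1(a) on each interval. This gives $E\,e^{\lambda Z(t)}\le C\big(\sum_{l\ge0}e^{-\kappa(1-\lambda)l}\big)^q$. ∎

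## 3 Lower bound for one-sided rules

We first check that (1) and (2) are well defined. By (3), $K_0$ exists. As $K_k$ increases over $(K_{k-1},\infty)$, the left side of the second equation in (1) decreases strictly from a value above $c$ to $\mu_1+\mu_2$. Thus $K_k$ exists and is unique. Define

$$\rho_k=\mathsf{eb}_1(1/K_k),\qquad d_k=K_k-K_{k-1},\qquad \sigma_k=K_k/d_k-k,$$

with $\rho_0=c$ and $\sigma_0=0$. The sequence $\rho_k$ decreases strictly. Since $\mathsf{eb}_2(1/d_k)=c-\rho_k$, so does $d_k$, and its limit $d_\infty$ is positive by (3). Consequently $\sigma_1=K_0/d_1>0$, and $\sigma_{k+1}=K_k/d_{k+1}-k>\sigma_k$.

The sequence $K_k$ grows linearly, and

$$\mathsf{eb}_2(1/d_\infty)-\mathsf{eb}_2(1/d_k)=\rho_k-\mu_1\sim\Lambda_1''(0)/(2K_k).$$

As $\mathsf{eb}_2(1/d)$ is Lipschitz on $[d_\infty,d_1]$, we have $d_k-d_\infty\ge C^{-1}/k$. Therefore $d_k\sigma_k=K_0+\sum_{i\le k}(d_i-d_k)$ tends to infinity, and so does $\sigma_k$.

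From now on, $k$ is the unique integer such that

$$\sigma_k\le b_1/b_2<\sigma_{k+1}. \tag{5}$$

The term with index $j$ in (2) is at most the term with index $j-1$ if and only if $b_1/b_2\ge\sigma_j$. Hence the minimum is $\gamma=(b_1+kb_2)/K_k$, and (5) may be rewritten as

$$\gamma d_{k+1}<b_2,\qquad\text{and}\qquad b_2\le\gamma d_k\ \text{ if }k\ge1. \tag{6}$$

The next lemma makes precise the argument with consecutive intervals outlined in the Introduction. It allows a nonzero starting level, which we need in Section 5.

**Lemma 3.** *Fix an integer $l\ge0$ and a number $g>0$. There exist $0<t_l<\dots<t_0$ such that the following holds for all large $n$. For every one-sided rule, every $s\ge0$ and every event $G\in\mathcal F_s$ on which $X(s)\ge n(b_1+lb_2-K_lg)$,*

$$P(X(s+nt_0)>nb_1)+\sum_{j=1}^lP(Y(s+nt_j)>nb_2)\ \ge\ C^{-1}n^{-(l+1)/2}e^{-ng}P(G).$$

*Proof.* Let $a_j=\Lambda_1'(1/K_j)$ for $j\ge0$, and $\hat a_j=\Lambda_2'(1/d_j)$ for $j\ge1$. Then

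$$K_jI_1(a_j)=a_j-\rho_j>0,\qquad d_jI_2(\hat a_j)=\hat a_j-c+\rho_j>0 .$$

Starting from $g_l=g$, define for $j=l,\dots,1$

$$\tau_j=\frac{g_j}{I_1(a_j)+I_2(\hat a_j)},\qquad g_{j-1}=\tau_jI_2(\hat a_j)=g_j-\tau_jI_1(a_j),$$

and let $\tau_0=g_0/I_1(a_0)$. We have $\tau_0(a_0-c)=K_0g_0$ and, for $j\ge1$,

$$\tau_j(a_j+\hat a_j-c)=K_j(g_j-g_{j-1})+d_jg_{j-1}=K_jg_j-K_{j-1}g_{j-1}. \tag{7}$$

Let $\Delta_l,\dots,\Delta_0$ be consecutive intervals of lengths $n\tau_l,\dots,n\tau_0$, the first of which starts at $s$. The interval $\Delta_j$ ends at $s+nt_j$, where $t_j=\tau_l+\dots+\tau_j$. Define the events

$$E_j=\{A_1(\Delta_j)>n\tau_ja_j\},\qquad H_j=\{U_2(\Delta_j)\le n(\tau_j\hat a_j-b_2)\},$$

and let $G_l=G$ and $G_{j-1}=G_j\cap E_j\cap H_j^c$. Denote by $P_j$ the probability in the statement that refers to time $s+nt_j$.

Lemma 1(b) provides $\epsilon=C^{-1}n^{-1/2}\le1$ for which the following two estimates hold when $j\ge1$. First, $G_j$ is determined at the start of $\Delta_j$, so that by the Markov property

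$$\epsilon\,e^{-n(g_j-g_{j-1})}P(G_j)\le P(G_j\cap E_j)\le P(H_j)+P(G_{j-1}).$$

Second, if $H_j$ occurs and $A_2(\Delta_j)>n\tau_j\hat a_j$, then $Y(s+nt_j)>nb_2$. These two events are independent because the rule is one-sided, and so

$$P_j\ge\epsilon\,e^{-ng_{j-1}}P(H_j).$$

With $z_j=e^{-ng_j}P(G_j)$, the two estimates combine into

$$\epsilon z_j\le P_j/\epsilon+z_{j-1}. \tag{8}$$

On $G_0\cap E_0$, we have $U_1(\Delta_j)<n(\tau_jc-\tau_j\hat a_j+b_2)$ for all $j\ge1$. By (7), on this event,

$$X(s+nt_0)>X(s)+n\sum_{j=1}^l\{\tau_j(a_j+\hat a_j-c)-b_2\}+n\tau_0(a_0-c)=X(s)+n(K_lg-lb_2)\ge nb_1 .$$

Thus $\epsilon z_0\le P_0$. Multiplying (8) by $\epsilon^j$ and summing over $j$, we find that $\epsilon^{l+1}z_l\le P_0+\dots+P_l$. ∎

We now take $l=k$ and $g=\gamma$. The condition on $X(s)$ becomes $X(s)\ge0$, so $G$ may be the whole sample space. Averaging over $s$ shows that, for large $n$, every one-sided rule satisfies

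$$\mathcal L_n\ge C^{-1}n^{-(k+1)/2}e^{-n\gamma}. \tag{9}$$

## 4 Assistance with a moving threshold

To construct a rule that matches (9), we define the offsets

$$h_j=b_1+jb_2-\gamma K_j .$$

By (2), they are nonnegative and $h_k=0$. By (6), $h_j-h_{j-1}=b_2-\gamma d_j\ge b_2-\gamma d_{k+1}>0$ for $j>k$. We may therefore fix $m>k$ such that $h_m\ge b_1$.

The controller maintains $m+1$ counters. With $Z_{m+1}\equiv0$, they are defined for $j=m,\dots,0$ by

$$Z_j(t)=\max_{0\le s\le t}\{Z_{j+1}(s)+S_j(s,t)\},\qquad S_j(s,t)=\frac{A_1(s,t)-\rho_j(t-s)}{K_j}.$$

In words, $Z_j$ is a virtual fluid level with net rate $(r_1(\varphi_1(t))-\rho_j)/K_j$, pushed up just enough to stay above $Z_{j+1}$. Up to a bounded term, $S_j$ is a log-likelihood ratio, so the counters measure how unusual the recent input has been. Statistics of this kind are used in change-point detection [16, 19].

The threshold at time $t$ is

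$$x^*(t)=\min_{0\le j\le m}\{nh_j+K_jZ_j(t)\}, \tag{10}$$

and the rule holds Buffer 1 exactly at the threshold:

$$U_1(0,t)=A_1(0,t)-x^*(t),\qquad U_2(0,t)=ct-U_1(0,t). \tag{11}$$

Thus the threshold is sticky, like the fixed threshold in [12], but it is so in every phase, and it rises with the counters.

*The rule is admissible.* By definition, for $s\le t$,

$$Z_j(t)\ge Z_{j+1}(t)\ge0,\qquad Z_j(t)\ge Z_j(s)+S_j(s,t). \tag{12}$$

We claim that

$$A_1(s,t)-c(t-s)\le K_j\{Z_j(t)-Z_j(s)\}\le A_1(s,t). \tag{13}$$

The first inequality follows from (12) and $\rho_j\le c$. We prove the second by downward induction on $j$. The value $Z_j(t)$ equals either $Z_j(s)+S_j(s,t)$, in which case the claim is clear, or $Z_{j+1}(w)+S_j(w,t)$ for some $w\in[s,t]$. In the second case, the induction hypothesis and $K_{j+1}>K_j$ give

$$Z_{j+1}(w)\le Z_{j+1}(s)+A_1(s,w)/K_{j+1}\le Z_j(s)+A_1(s,w)/K_j,$$

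and we add $S_j(w,t)\le A_1(w,t)/K_j$.

The increments of the minimum (10) inherit the bounds (13), so that $0\le U_1(s,t)\le c(t-s)$. Hence (11) is a one-sided rule. Since $x^*(0)=0$ and $x^*\ge0$, (4) gives $X(t)=x^*(t)$.

*Buffer 1.* Suppose that $Z_0(t)\le n\gamma$. Then

$$X(t)\le nh_0+K_0Z_0(t)\le nb_1\le nh_m .$$

Thus Buffer 1 is within its limit, and the minimum in (10) is attained at some index less than $m$. We call this index $i-1$, with $1\le i\le m$.

*Buffer 2.* We keep the same supposition. We use the index $i-1$ at time $t$ and the index $i$ at earlier times $s$. By (10) and (12),

$$X(t)\ge nh_{i-1}+K_{i-1}Z_i(t),\qquad X(s)+A_1(s,t)-\rho_i(t-s)\le nh_i+K_iZ_i(t).$$

Subtracting, and using $h_i-h_{i-1}=b_2-\gamma d_i$, we obtain for all $s\le t$

$$U_1(s,t)=X(s)+A_1(s,t)-X(t)\le\rho_i(t-s)+nb_2+d_i\{Z_i(t)-n\gamma\}.$$

Substitution into (4) yields

$$Y(t)\le nb_2+d_i\{Z_i(t)+W_i(t)-n\gamma\},\qquad W_i(t)=\max_{0\le s\le t}\frac{A_2(s,t)-(c-\rho_i)(t-s)}{d_i}.$$

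*The overflow probability.* We have shown that

$$P(X(t)>nb_1)+P(Y(t)>nb_2)\le2P(Z_0(t)>n\gamma)+\sum_{i=1}^mP(Z_i(t)+W_i(t)>n\gamma).$$

Since $\rho_j/K_j=\Lambda_1(1/K_j)$, unfolding the recursion shows that $Z_i$ has the form in Lemma 2, with $q=m-i+1$. Since $(c-\rho_i)/d_i=\Lambda_2(1/d_i)$, so does $W_i$, with $q=1$. Moreover, $Z_i$ and $W_i$ are independent. Markov's inequality with $\lambda=1-1/n$ bounds each term on the right by $Cn^{m+1}e^{-n\gamma}$. Together with (9), this gives the following result.

**Theorem 1.** *Assume (3), and let $\gamma$, $k$ and $m$ be as above. For all large $n$,*

$$C^{-1}n^{-(k+1)/2}e^{-n\gamma}\ \le\ \inf\mathcal L_n\ \le\ Cn^{m+1}e^{-n\gamma},$$

*where the infimum is over all one-sided rules. In particular,*

$$\lim_{n\to\infty}-\frac1n\log\inf\mathcal L_n=\min_{j\ge0}\frac{b_1+jb_2}{K_j}.$$

*Under the rule (10)–(11), the upper bound holds for $P(X(t)>nb_1)+P(Y(t)>nb_2)$ at every time $t$.*

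## 5 Fixed thresholds

The rule of Section 4 remembers more than the level of Buffer 1. We now compare it with rules that do not.

Let $f:\mathbb R\to[0,c]$ be nondecreasing and zero on $(-\infty,0)$. A one-sided rule is a *level rule* with profile $f$ if $X(t)=A_1(0,t)-U_1(0,t)$ and, for almost all $t$, the derivative of $U_1$ lies between the left and right limits of $f$ at $X(t)$. This formulation allows for sticky boundaries. Temporary assistance is the case where $f=c_1$ on $[0,x^*)$ and $f=c$ on $[x^*,\infty)$. Rules with several thresholds, of the kind analyzed in [7], are included if the capacity increases with the level.

Denote by $\xi_a$ the level under $f$ when the input has constant rate $a$ and $\xi_a(0)=0$. It rises at speed $a-f(\xi_a)$, and stops if it reaches $\inf\{y\ge0:f(y+)\ge a\}$.

**Lemma 4.** *Under a level rule, if $|A_1(s,s+w)-aw|\le\delta$ for $0\le w\le t$, then*

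$$X(s+t)\ge\xi_a(t)-2\delta,\qquad U_1(s,s+t)\ge at-\xi_a(t)-\delta .$$

*Proof.* Let $D(w)=X(s)-U_1(s,s+w)+aw-\xi_a(w)$. It differs from $X(s+w)-\xi_a(w)$ by at most $\delta$, and its derivative is the output rate of $\xi_a$ minus that of $X$. As $f$ is nondecreasing, $D'\le0$ almost everywhere on $\{D>\delta\}$, and $D'\ge0$ almost everywhere on $\{D<-\delta\}$. Since $D(0)=X(s)\ge0$, we have $-\delta\le D(t)\le X(s)+\delta$, and both claims follow. ∎

The idea of the next proof is the following. To protect Buffer 2, a rule must let Buffer 1 rise to a certain level during the first interval in Lemma 3. A level rule then also allows a faster and more probable input to reach that level.

**Theorem 2.** *Assume (3) and $b_1/b_2\ge K_0/(K_1-K_0)$. There exists $\delta>0$ such that, for all large $n$, every level rule satisfies $\mathcal L_n\ge e^{-n(\gamma-\delta)}$. The profile may depend on $n$ in any way.*

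*Proof.* By (5), $k\ge1$. Take $l=k$ and $g_k=\gamma$ in the proof of Lemma 3, and write

$$a=a_k,\quad \hat a=\hat a_k,\quad\tau=\tau_k,\quad p=\tau I_1(a),\quad g=g_{k-1}=\tau I_2(\hat a),$$

so that $p+g=\gamma$. By (7), the number $x=\tau(a+\hat a-c)-b_2$ satisfies

$$x=K_kp+d_kg-b_2=b_1+(k-1)b_2-K_{k-1}g. \tag{14}$$

We first show that $0<x<K_kp$. The inequality $b_2\le\gamma d_k$ gives $x\ge K_{k-1}p>0$. By the definition of $I_1$ and $I_2$ as suprema,

$$\tau(a-\rho_{k+1})\le K_{k+1}p,\qquad \tau(\hat a-c+\rho_{k+1})\le d_{k+1}g .$$

Adding these and using (6), we find that $x\le K_kp+\gamma d_{k+1}-b_2<K_kp$.

The function $\omega\mapsto xI_1(a+\omega)/(x/\tau+\omega)$ equals $p$ at $\omega=0$. Since $I_1'(a)=1/K_k$, its derivative there has the sign of $x-K_kp$, and is negative. We may therefore fix $\omega>0$, and then $\epsilon>0$, such that $z=x-\epsilon>0$, $\hat a-\epsilon/(2\tau)>\mu_2$, and

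$$\tau'I_1(a+\omega)+2\epsilon/K_{k-1}<p,\qquad\text{where }\tau'=\frac{z}{z/\tau+\omega}. \tag{15}$$

None of these choices depends on $f$ or $n$. We distinguish two cases.

*Case 1: $\xi_a(n\tau)\le nz$.* Suppose that $|A_1(s,s+w)-aw|\le n\epsilon/2$ for $w\le n\tau$. By Lemma 4,

$$U_2(s,s+n\tau)\le n(c\tau-a\tau+z+\epsilon/2)=n(\tau\hat a-\epsilon/2-b_2).$$

If also $A_2(s,s+n\tau)>n(\tau\hat a-\epsilon/2)$, then $Y(s+n\tau)>nb_2$. By independence and Lemma 1(b) and (c), $\mathcal L_n\ge e^{-n\gamma'-o(n)}$, with

$$\gamma'=p+\tau I_2(\hat a-\epsilon/(2\tau))<\gamma .$$

*Case 2: $\xi_a(n\tau)>nz$.* Here $f<a$ on $[0,nz]$ and $\int_0^{nz}dy/(a-f(y))\le n\tau$. Jensen's inequality for the concave increasing function $w\mapsto w/(1+\omega w)$ gives

$$\int_0^{nz}\frac{dy}{a+\omega-f(y)}\le n\tau',$$

that is, $\xi_{a+\omega}(n\tau')\ge nz$. Let $G$ be the event that $|A_1(s,s+w)-(a+\omega)w|\le n\epsilon/2$ for $w\le n\tau'$. By Lemma 4, $X(s+n\tau')\ge n(x-2\epsilon)$ on $G$. In view of (14), Lemma 3 applies at time $s+n\tau'$, with $l=k-1$ and with $g+2\epsilon/K_{k-1}$ in place of $g$. By Lemma 1(c) and (15), $\mathcal L_n\ge e^{-n\gamma''-o(n)}$, with

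$$\gamma''=\tau'I_1(a+\omega)+g+2\epsilon/K_{k-1}<\gamma .$$

The $o(n)$ terms do not depend on $f$, so any positive $\delta<\gamma-\max(\gamma',\gamma'')$ will do. ∎

## 6 Decay rates, with any number of buffers

So far, the rule has been tuned to given limits. The bounds for Buffer 2 in [12] concern instead the tail under one fixed rule. We define the *decay rate* of Buffer $j$ under a rule to be

$$\liminf_{x\to\infty}-\frac1x\log\bar P(X_j>x),$$

and ask which vectors of decay rates are possible.

We allow $J$ buffers, with independent inputs as in Section 2 and $\sum_jU_j(s,t)\le c(t-s)$. Condition (3) is not needed for Theorem 3. For $\mathcal M\subseteq\{1,\dots,J\}$, an *$\mathcal M$-rule* is a rule adapted to the chains $\varphi_j$, $j\in\mathcal M$, and to an independent random element. Given positive numbers $\eta_1,\dots,\eta_J$ and a nonempty set $S$ of buffers, we define $\eta_S$ by $1/\eta_S=\sum_{j\in S}1/\eta_j$.

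**Theorem 3.** *There exists an $\mathcal M$-rule under which Buffer $j$ has decay rate at least $\eta_j$ for every $j$ if and only if, for every nonempty $S\subseteq\{1,\dots,J\}$,*

$$\sum_{j\in S\cap\mathcal M}\mathsf{eb}_j(\eta_S)+\sum_{j\in S\setminus\mathcal M}\mathsf{eb}_j(\eta_j)\le c. \tag{16}$$

An unmeasured buffer thus counts as a measured buffer whose input is constant and equal to its effective bandwidth. The two extreme cases are familiar. When nothing is measured, (16) is the additive effective bandwidth condition. When everything is measured, it is the kind of condition found for longest-queue rules [6, 11]. The sufficiency proof uses a Lyapunov function, in the spirit of [14].

*Proof of necessity.* Let $N_j(s)=A_j(s,s+\tau)-U_j(s,s+\tau)$. It is at most $X_j(s+\tau)$, and at most $\tau\max_ir_j(i)$. Let $v>0$ be less than the decay rate of Buffer $j$. Fatou's lemma, applied on the bounded interval $[0,\tau\max_ir_j(i)]$, gives

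$$\limsup_{t\to\infty}\frac1t\int_0^tE\,e^{vN_j(s)}ds\le1+\int_0^\infty ve^{vx}\bar P(X_j>x)\,dx . \tag{17}$$

The right side is finite and does not depend on $\tau$.

Fix $0<\lambda<1$, and let $v_j=\lambda\eta_j$. Define $\hat N_j=N_j$ for $j\in\mathcal M$, and $\hat N_j(s)=\tau\,\mathsf{eb}_j(v_j)-U_j(s,s+\tau)$ otherwise. In the second case $U_j$ is independent of $A_j$, so that $E\,e^{v_j\hat N_j}\le C\,E\,e^{v_jN_j}$ by Lemma 1(a). The weights $\eta_S/\eta_j$, $j\in S$, sum to one. By convexity,

$$E\exp\Big(\lambda\eta_S\sum_{j\in S}\hat N_j\Big)\le\sum_{j\in S}\frac{\eta_S}{\eta_j}E\,e^{v_j\hat N_j}\le C\sum_{j\in S}E\,e^{v_jN_j}.$$

By the capacity constraint and Lemma 1(a), the left side is at least

$$C^{-1}\exp\Big(\lambda\eta_S\tau\Big[\sum_{j\in S\cap\mathcal M}\mathsf{eb}_j(\lambda\eta_S)+\sum_{j\in S\setminus\mathcal M}\mathsf{eb}_j(\lambda\eta_j)-c\Big]\Big).$$

By (17), this is bounded in $\tau$, so the bracket is not positive. Letting $\lambda\uparrow1$ gives (16).

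*Proof of sufficiency.* If $\mathcal M$ is empty, we give Buffer $j$ the constant capacity $\mathsf{eb}_j(\eta_j)$ and apply Lemma 2 with $q=1$. Assume now that $\mathcal M$ is not empty.

For $j\in\mathcal M$, let $\hat A_j=A_j$ and $\hat\Lambda_j=\Lambda_j$. For $j\notin\mathcal M$, let $\hat A_j(s,t)=\mathsf{eb}_j(\eta_j)(t-s)$ and $\hat\Lambda_j(v)=v\,\mathsf{eb}_j(\eta_j)$. Define virtual levels $V_j$ by (4), with $\hat A_j$ in place of $A_j$. At each integer time, we give the whole capacity for one unit of time to the buffer with the largest $\eta_jV_j$, breaking ties by index. This is an $\mathcal M$-rule.

Fix $1/2\le\lambda<1$. There exists $\kappa>0$ such that $\sum_{j\in S}\hat\Lambda_j(\lambda\eta_S)\le\lambda c\eta_S-\kappa$ for all nonempty $S$. If $S$ meets $\mathcal M$, this follows from (16), because $\mathsf{eb}_j$ is strictly increasing. If it does not, we use (16) for the set of all buffers, which gives $\sum_{j\notin\mathcal M}\mathsf{eb}_j(\eta_j)<c$.

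Let $v\ge0$ be a vector with $\sum_jv_j/\eta_j=1$. Decomposing it along its level sets, we write $v=\sum_S\alpha_S\eta_S\mathbf 1_S$, with $\alpha_S\ge0$ and $\sum_S\alpha_S\eta_S=\max_jv_j$. Then $\sum_S\alpha_S=\sum_jv_j/\eta_j=1$, and convexity gives

$$\sum_j\hat\Lambda_j(\lambda v_j)\le\lambda c\max_jv_j-\kappa. \tag{18}$$

For an integer $L$ to be chosen, define

$$\Phi(x)=L^2\log\sum_j\eta_j^{-1}e^{\eta_jx_j/L^2}.$$

Its gradient $v(x)$ is positive and satisfies $\sum_jv_j(x)/\eta_j=1$. The coordinates $v_j(x)$ are ordered like the numbers $\eta_jx_j$, and the second derivatives of $\Phi$ are $O(L^{-2})$. Here and below, $O(\cdot)$ is uniform in $L$.

Consider an interval $[t,t+L]$ with $t$ an integer, and write $v=v(V(t))$. During this interval, $V$ moves by $O(L)$, and the gradient by $O(1/L)$. Therefore every buffer $j$ served in the interval has $v_j\ge\max_iv_i-O(1/L)$.

Suppose that $\max_j\eta_jV_j(t)\ge C_0L$, for a sufficiently large constant $C_0$. Then the virtual level being served is never zero during the interval, so no offered capacity is lost to the virtual levels. By Taylor's formula,

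$$\Phi(V(t+L))-\Phi(V(t))\le\sum_jv_j\hat A_j(t,t+L)-cL\max_jv_j+O(1).$$

By Lemma 1(a) and (18), the conditional expectation of $e^{\lambda\{\Phi(V(t+L))-\Phi(V(t))\}}$, given the past at time $t$, is then $O(e^{-\kappa L})$. We fix $L$ so that it is at most $1/2$. If instead $\max_j\eta_jV_j(t)<C_0L$, then $\Phi(V(t+L))$ is bounded. Hence

$$E\,e^{\lambda\Phi(V(t+L))}\le\tfrac12E\,e^{\lambda\Phi(V(t))}+C .$$

Since $\Phi(x)\ge\eta_jx_j-C$ and $V$ is Lipschitz, $\sup_tE\,e^{\lambda\eta_jV_j(t)}<\infty$ for every $j$.

For $j\in\mathcal M$ we have $X_j=V_j$. For $j\notin\mathcal M$,

$$X_j(t)\le V_j(t)+\max_{0\le s\le t}\{A_j(s,t)-\hat A_j(s,t)\}.$$

The two terms are independent, and Lemma 2 applies to $\eta_j$ times the second. In both cases $\sup_tE\,e^{\lambda\eta_jX_j(t)}<\infty$. The rule does not depend on $\lambda$, so the decay rate is at least $\eta_j$. ∎

We return to two buffers with $\mathcal M=\{1\}$, and assume (3). The conditions (16) reduce to

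$$\mathsf{eb}_1(\eta_1)\le c,\qquad \mathsf{eb}_1\Big(\frac{\eta_1\eta_2}{\eta_1+\eta_2}\Big)+\mathsf{eb}_2(\eta_2)\le c .$$

The largest possible decay rate for Buffer 1 is $1/K_0$. By (1), the largest rate for Buffer 2 that is compatible with it is $1/d_1$.

**Corollary 1.** *Assume (3). Some one-sided rule has decay rates $1/K_0$ and $1/d_1$. There exists $\bar\eta<1/d_1$ such that, under temporary assistance with any $x^*$ and $c_1$, the decay rates are at most $1/K_0$ and $\bar\eta$.*

*Proof.* Only the bound $\bar\eta$ remains to be proved. For $\mu_1<a\le c$ we have $\xi_a\le x^*$. By Lemma 4 and Lemma 1(c), for every $\delta>0$,

$$P\big(U_2(s,s+\tau)\le(c-a+\delta)\tau+x^*\big)\ge e^{-\tau I_1(a)-o(\tau)}.$$

We combine this with the independence of $A_2$ and $U_2$, Lemma 1(a) and (17). Letting $\tau\to\infty$ and then $\delta\to0$, we find that every $v>0$ below the decay rate of Buffer 2 satisfies

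$$\Lambda_2(v)-v(c-a)-I_1(a)\le0. \tag{19}$$

At $v=1/d_1$, the left side is $(a-\rho_1)/d_1-I_1(a)$. By continuity, it suffices to show that this is positive for $a=\min(a_1,c)$, where $a_1=\Lambda_1'(1/K_1)$.

If $a=a_1$, then $I_1(a)=(a-\rho_1)/K_1$, and $K_1>d_1$. If $a=c<a_1$, then $I_1(c)=cw-\Lambda_1(w)$ for some $0<w<1/K_1$. The concave function $cw-\Lambda_1(w)$ agrees with the affine function $(c-\rho_1)(1-K_0w)/d_1$ at $1/K_1$ and at $1/K_0$, and so lies below it on $(0,1/K_1)$. Hence $I_1(c)<(c-\rho_1)/d_1$. ∎

## 7 Two buffers, with one input each

As an illustration, we give each buffer one exponential ON-OFF source. Source $j$ has peak rate $R_j$, and switches off at rate $\alpha_j$ and on at rate $\beta_j$. Then $\mathsf{eb}_j(v)=\rho$ if and only if $v=\alpha_j/(R_j-\rho)-\beta_j/\rho$, so each step of (1) is a scalar algebraic equation.

We take $c=2.6$, $R_1=12.48$, $\alpha_1=11$ and $\beta_1=1$, as in [12], and choose $R_2=16.25$, $\alpha_2=22$ and $\beta_2=1$. Table 1 gives the first terms of the recursion.

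**Table 1.** The constants of Section 3.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $K_k$ | 1.372 | 3.130 | 4.563 | 5.906 | 7.205 |
| $\rho_k$ | 2.600 | 1.471 | 1.307 | 1.236 | 1.196 |
| $\sigma_k$ | 0 | 0.781 | 1.184 | 1.398 | 1.545 |

By Corollary 1, a one-sided rule attains the decay rates $1/K_0=0.729$ and $1/d_1=0.569$. Under temporary assistance, (19) with $a=2.50$ limits the decay rate of Buffer 2 to $0.403$, whatever $x^*$ and $c_1$. The gain for Buffer 2 is thus more than 40%, with no loss in the decay rate of Buffer 1.

Table 2 compares exponents for the limits $nb_1$ and $nb_2$. In the columns labeled by $\mathcal M$, the entry is the largest $\theta$ for which $(\eta_1,\eta_2)=(\theta/b_1,\theta/b_2)$ satisfies (16).

**Table 2.** Overflow exponents, with $b_2=1$.

| $b_1$ | $\mathcal M=\emptyset$ | $\mathcal M=\{1\}$ | $\gamma$ (Theorem 1) | $\mathcal M=\{1,2\}$ |
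|---|---|---|---|---|
| 1 | 0.403 | 0.599 | 0.639 ($k=1$) | 0.729 |
| 1.5 | 0.521 | 0.651 | 0.762 ($k=3$) | 1.007 |

In both rows, measuring Buffer 1 alone recovers a substantial part of the gap between a fixed split and full information. A one-sided rule tuned to the limits does strictly better than the rules of Theorem 3, which serve all limits at once. By Theorem 2, no level rule attains $\gamma$ in either row.
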